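# Log-Exponential Approximation in Semi-Infinite Programming: Exact Convergence Criteria, and Worst-Case Optimal Rates for Convex and Quasiconvex Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, López and Pérez-Aros proved that the log-exponential mean of $k$ members of a jointly lower semicontinuous family epi-converges to the supremum of the family, provided that the indices are dense and the parameter satisfies $\rho_k^{-1}\ln k\to0$. We replace these two hypotheses by a weaker one which, for $\rho_k\to\infty$, is necessary and sufficient for convergence on all such families. We then make the convergence quantitative. Every family of lower semicontinuous convex functions on $\mathbb R^n$, with any index set and possibly infinite values, has a single sequence of indices along which the truncated epigraphical distance to the supremum is $O(k^{-2/n}+n\rho^{-1}\ln(\rho/n))$. This holds for all large $k$ and $\rho$, however they are related. For quasiconvex functions, $n$ is replaced by $n+1$. On the unit ball, and for $\rho/n$ larger than an absolute constant, both bounds are worst-case optimal up to absolute factors, even among approximations with arbitrary positive weights. For convex or quasiconvex data we also treat random indices and optimal values, and for convex data we find the worst-case optimal rate for subgradients.

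**Keywords.** Epigraphical convergence; Helly's theorem; Rate of convergence; Semi-infinite programming; Supremum function.

## 1. Introduction

Given functions $\psi,f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and an infinite index set $T$, consider the semi-infinite program
$$\min\psi(x)\quad\text{subject to}\quad f_t(x)\le0\ \text{ for all }t\in T.$$
See [12] for a survey. The constraints amount to the single inequality $f(x)\le0$, where $f:=\sup_{t\in T}f_t$. Since $f$ is usually nonsmooth and hard to evaluate, it is replaced by finite or integral log-exponential means [2, 11]. Correa, López and Pérez-Aros [7] studied
$$\varphi_{k,\rho}(x):=\frac1\rho\ln\Big(\frac1k\sum_{i=1}^k\exp[\rho f_{t_i}(x)]\Big),\tag{1.1}$$
where $(t_i)$ is a sequence in $T$. Their main result [7, Theorem 3.1] says that $\varphi_{k,\rho_k}$ converges to $f$ pointwise and epigraphically if $T$ is a metric space, $(t,x)\mapsto f_t(x)$ is lower semicontinuous, $\{t_i\}$ is dense, and $\rho_k^{-1}\ln k\to0$. It does not say whether the growth condition is needed, and it gives no rate.

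The rates known to us depend on the geometry of $T$ and on the regularity of $t\mapsto f_t(x)$. Under a Hölder condition in $t$, [7, Corollary 3.2] bounds the error by a power of the covering radius of $\{t_1,\dots,t_k\}$ plus $\rho^{-1}\ln k$. Still [18] analyzed discretization in terms of the mesh size in $T$. For integral means, Liu et al. [14, Lemma 7] and Le [13, Theorem 2.3] obtained errors of order $\rho^{-1}\ln\rho$, with constants depending on the dimension of $T$. Le also obtained the order $(\rho^{-1}\ln\rho)^{1/2}$ for subdifferentials. Related questions are the approximation of convex functions by log-exponential sums of freely chosen affine functions [4], and the optimal smoothing of a finite maximum [17].

In this paper, we first determine exactly which sequences $(t_i)$ and $\rho_k\to\infty$ give convergence for all jointly lower semicontinuous data (Theorem 3.1). Our main result, Theorem 3.2, is a rate in which $T$ plays no role. Put
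$$\kappa:=\frac n2\ \text{ for convex data},\qquad\kappa:=\frac{n+1}2\ \text{ for quasiconvex data}.\tag{1.2}$$
Every family of lower semicontinuous functions of either type has one sequence $(t_i)$, depending on the family, such that
$$\min\{1,\mathbf d_R(\varphi_{k,\rho},f)\}\le CR^3k^{-1/\kappa}+\frac\kappa\rho\ln\frac{CR^3\rho}\kappa\qquad(k\ge1,\ \rho\ge\kappa,\ R\ge1).$$
Here $\mathbf d_R$ is the epigraphical distance truncated at radius $R$, and $C$ is an absolute constant. No continuity or finiteness is assumed, and $\ln k$ has disappeared. For $R=1$ and large $\rho/\kappa$, both terms are needed in the worst case, whatever weights replace $1/k$. The coefficient $\kappa$ of $\rho^{-1}\ln\rho$ is exact for (1.1).

Several ideas come from earlier work. The criterion in Theorem 3.1(i) is the large deviation lower bound with null rate function, and its proof follows the lemmas of Varadhan and Bryc [9, Sections 4.3–4.4]. Lemma 3.1 uses Dudley's construction of circumscribed polytopes [10]. Polytopal approximation is combined with Helly's theorem, at a fixed accuracy, in quantitative Helly theorems [8], and measures giving large mass to all caps appear in [15]. The term $\frac n2\ln\rho$ has a counterpart in the regret of Bayes mixtures [19]. What we add is one sequence that excludes every point with the right frequency at all scales, its extension to quasiconvex data, and lower bounds valid for all weights.

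Section 2 collects the preliminaries. Section 3 contains the criteria, the rate and its optimality, followed by results on random indices and subgradients. Section 4 applies the rate to semi-infinite programs, and Section 5 concludes.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r(x)$ for a closed ball, $\mathbb B_r:=\mathbb B_r(0)$, and $Z_r:=\mathbb B_r\times[-r,r]\subset\mathbb R^{n+1}$. The distance from $x$ to a set $S$ is $d(x,S)$, with $d(x,\emptyset)=+\infty$. Functions take values in $\mathbb R\cup\{+\infty\}$, lsc means lower semicontinuous, and $\exp(+\infty)=\ln(+\infty)=+\infty$. A function is *quasiconvex* if its sublevel sets are convex. A *list* is a finite sequence, and lists and sequences may have repeated entries. An *absolute* constant depends on nothing, not even on $n$.

### 2.1. Convergence of functions

We write $g_k\xrightarrow{e}g$ if, for every $x$, one has $\liminf g_k(x_k)\ge g(x)$ for all sequences $x_k\to x$, and $g_k(x_k)\to g(x)$ for at least one. Following Attouch and Wets [1], $\mathbf d_R(g,h)$ is the infimum of the $\varepsilon>0$ such that
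$$\operatorname{epi}g\cap Z_R\subset\operatorname{epi}h+Z_\varepsilon\quad\text{and}\quad\operatorname{epi}h\cap Z_R\subset\operatorname{epi}g+Z_\varepsilon.$$
For lsc functions, these inclusions hold for every finite $\varepsilon\ge\mathbf d_R(g,h)$. Moreover, $g_k\xrightarrow{e}g$ if and only if $\mathbf d_R(g_k,g)\to0$ for every $R$ [16, Theorem 4.10]. If $\ell\le h$ is affine with gradient $y$, the first inclusion gives
$$\ell(x)-\beta\le(1+\|y\|)\,\mathbf d_R(g,h)\quad\text{for all }(x,\beta)\in\operatorname{epi}g\cap Z_R.\tag{2.1}$$

### 2.2. The supremum function

Throughout, $T\neq\emptyset$ and $f:=\sup_{t\in T}f_t$, so that $\operatorname{epi}f=\bigcap_t\operatorname{epi}f_t$. The function $\varphi_{k,\rho}$ is lsc, or convex, whenever the $f_{t_i}$ are [7, Proposition 3.1]. Clearly $\varphi_{k,\rho}\le\max_{i\le k}f_{t_i}\le f$. Also, for $q>0$,
$$\#\{i\le k:f_{t_i}(x)>\alpha\}\ge qk\quad\Longrightarrow\quad\varphi_{k,\rho}(x)>\alpha+\rho^{-1}\ln q.\tag{2.2}$$

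### 2.3. Two geometric facts

We use Helly's theorem in the following form. If a family of convex subsets of $\mathbb R^m$ is finite or consists of compact sets, and has empty intersection, then so does a subfamily of at most $m+1$ members.

If $\varsigma$ is the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^m$, then [3, Lemma 2.3]
$$\varsigma(\mathbb S\cap\mathbb B_r(u))\ge\tfrac12(r/2)^{m-1}\qquad(u\in\mathbb S,\ 0<r\le1).\tag{2.3}$$

## 3. Log-exponential approximation of the supremum function

We begin with the exact conditions for convergence. For $U\subset T$, let $\mu_k(U):=k^{-1}\#\{i\le k:t_i\in U\}$.

**Theorem 3.1.** *Let $(t_i)$ be a sequence in a metric space $T$, let $\rho_k\to\infty$, and put $\varphi_k:=\varphi_{k,\rho_k}$.*

*(i) The following statements are equivalent.*

- *(a) $\rho_k^{-1}\ln\mu_k(U)\to0$ for every nonempty open set $U\subset T$.*
- *(b) For every family with $(t,x)\mapsto f_t(x)$ lsc, $\varphi_k\to f$ pointwise and $\varphi_k\xrightarrow{e}f$.*
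- *(c) $\varphi_k\xrightarrow{e}f$ for every family $f_t(x)=g(t)$ with $g$ bounded and Lipschitz.*

*(ii) Suppose that the $t_i$ are distinct. Then $\varphi_k\xrightarrow{e}f$ for every family that is lsc in $t$ and in $x$ separately if and only if $\{t_i\}$ is dense and $\rho_k^{-1}\ln k\to0$.*

*Proof.* Since $\varphi_k\le f$, both kinds of convergence follow once $\liminf\varphi_k(x_k)\ge f(x)$ for all $x_k\to x$. We also note that, for $a_k\in[0,1]$,
$$e^{\rho_k(b_k-1)}\le a_k+e^{-\rho_k}\ \text{ and }\ b_k\to1\quad\Longrightarrow\quad\rho_k^{-1}\ln a_k\to0.\tag{3.1}$$
Indeed, for each $\varepsilon\in(0,1)$, eventually $a_k\ge e^{-\varepsilon\rho_k}-e^{-\rho_k}\ge\frac12e^{-\varepsilon\rho_k}$.

(i) Assume (a), and let $x_k\to x$ and $\alpha<f(x)$. By joint lower semicontinuity, there are a nonempty open set $U$ and a neighborhood $V$ of $x$ with $f_t(x')>\alpha$ on $U\times V$. By (2.2), eventually $\varphi_k(x_k)\ge\alpha+\rho_k^{-1}\ln\mu_k(U)$. This proves (b), and (b) implies (c).

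Assume (c). Given $U$, choose a Lipschitz function $g:T\to[0,1]$ that attains the value $1$ and vanishes outside $U$. Then (3.1) applies with $a_k=\mu_k(U)$ and $b_k=\varphi_k(0)$, and gives (a).

(ii) Sufficiency is the argument of [7]. If $\alpha<f(x)$, then density and lower semicontinuity in $t$ give $i$ with $f_{t_i}(x)>\alpha$. For $x_k\to x$, eventually $\varphi_k(x_k)\ge\alpha-\rho_k^{-1}\ln k$.

Conversely, density follows from (i). Take distinct points $x_k\to0$. Set $f_t(x):=0$ if $(t,x)=(t_i,x_k)$ with $\sqrt k<i\le k$, and $f_t(x):=1$ otherwise. With either variable fixed there are finitely many zeros, so the family is separately lsc. Also $f=f_{t_1}\equiv1$. Now (3.1) applies with $a_k=k^{-1/2}$ and $b_k=\varphi_k(x_k)$. ∎

**Remark 3.1.** For a dense sequence, eventually $\mu_k(U)\ge1/k$, so part (i) contains [7, Theorem 3.1]. If $T$ is separable and the $t_i$ are independent samples of a law with full support, the law of large numbers on a countable base shows that, almost surely, (a) holds for every $\rho_k\to\infty$.

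The following notion turns (2.2) into an estimate of the epigraphical distance.

**Definition 3.1.** An index $t$ *excludes* $w\in\mathbb R^{n+1}$ if $w\notin\operatorname{epi}f_t$. A list $t_1,\dots,t_k$ has *depth $q\in(0,1]$ at $(R,\theta)$* if every $w\in Z_R\setminus(\operatorname{epi}f+Z_\theta)$ is excluded by at least $qk$ of its entries.

**Proposition 3.1.** *Let the $f_t$ be lsc and let $R\ge1$. Suppose that $t_1,\dots,t_k$ has depth $q$ at $(2R,\theta)$, and that $\sigma:=\rho^{-1}\ln(1/q)\le1$. Then*
$$\mathbf d_R(\varphi_{k,\rho},f)\le\theta+\sigma\quad\text{and}\quad\mathbf d_R(\varphi_{k,\rho}+\sigma/2,f)\le\theta+\sigma/2.$$

*Proof.* Let $\tau\in\{0,\sigma/2\}$ and $(x,\beta)\in\operatorname{epi}(\varphi_{k,\rho}+\tau)\cap Z_R$. The point $(x,\beta+\sigma-\tau)$ lies in $Z_{2R}$. If it were outside $\operatorname{epi}f+Z_\theta$, then (2.2) would give $\varphi_{k,\rho}(x)>\beta-\tau$, which is false. Hence $(x,\beta)\in\operatorname{epi}f+Z_{\theta+\sigma-\tau}$. The other inclusion follows from $\varphi_{k,\rho}+\tau\le f+\tau$. ∎

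### 3.1. A rate independent of the index set

The next lemma is the geometric core of the paper. One list, built for the accuracy $\eta$, also works at every coarser accuracy, with a correspondingly larger number of useful entries.

**Lemma 3.1.** *Let $S_t\subset\mathbb R^m$, $t\in T$, be closed convex sets. Put $K:=\mathbb B_1\cap\bigcap_tS_t$ and $\gamma:=(m-1)/2$, and let $0<\eta\le1$. There is a list of at most $4(m+1)(16/\eta)^\gamma$ indices with the following property. If $\eta\le\varepsilon\le1$, $w\in\mathbb B_1$ and $d(w,K)\ge38\varepsilon$, then $w\notin S_t$ for at least $(\varepsilon/\eta)^\gamma$ entries $t$.*

*Proof.* If $K=\emptyset$, Helly's theorem gives at most $m+1$ sets $S_t$ with no common point in $\mathbb B_1$. It suffices to repeat their indices $\lceil\eta^{-\gamma}\rceil$ times.

Let $K\neq\emptyset$, and let $\pi$ be the projection onto $K$. For $u\in\mathbb S$, put
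$$p_u:=\pi(3u),\qquad\xi_u:=\frac{3u-p_u}{\|3u-p_u\|}.$$
The maps $\pi$ and $\mathrm{Id}-\pi$ are $1$-Lipschitz, $\|3u-p_u\|\ge2$, and $v\mapsto v/\|v\|$ is $\frac12$-Lipschitz on $\{\|v\|\ge2\}$. Hence
$$\|p_u-p_{u'}\|\le3\|u-u'\|,\qquad\|\xi_u-\xi_{u'}\|\le\tfrac32\|u-u'\|.\tag{3.2}$$
Since $\langle\xi_u,\cdot-p_u\rangle\le0$ on $K$, the compact convex sets
$$S_t\cap\mathbb B_1\cap\{\langle\xi_u,\cdot-p_u\rangle\ge\eta\},\qquad t\in T,$$
have empty intersection. Helly's theorem gives a block $I_u$ of at most $m+1$ indices such that
$$w\in\mathbb B_1,\ \ \langle\xi_u,w-p_u\rangle\ge\eta\quad\Longrightarrow\quad w\notin S_t\ \text{ for some }t\in I_u.\tag{3.3}$$

Put $h:=\sqrt\eta$, and let $U\subset\mathbb S$ be a maximal set with mutual distances greater than $h$. The caps of radius $h/2$ around its points are disjoint, so (2.3) gives $\#U\le N:=2(4/h)^{m-1}$. Partition $\mathbb S$ into Borel sets $V_u\subset\mathbb B_h(u)$, $u\in U$. The list consists of $\lceil N\varsigma(V_u)\rceil$ copies of $I_u$ for each $u\in U$. It has at most $2N$ blocks, which gives the stated length.

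Let $w$ and $\varepsilon$ be as in the statement. Put $r:=\sqrt\varepsilon$, $p:=\pi(w)$ and $\xi:=(w-p)/\|w-p\|$. Since $38r^2\le\|w-p\|\le2$, we have $3r\le1$. The ray from $p$ through $w$ meets $3\mathbb S$ at a point $3u_0$, and $p_{u_0}=p$, $\xi_{u_0}=\xi$.

If $\|u-u_0\|\le2r$, then (3.2) gives $\|p_u-p\|\le6r$ and $\|\xi_u-\xi\|\le3r\le1$. In particular, $\langle\xi_u,\xi\rangle\ge\frac12$. As $\langle\xi,p-p_u\rangle\ge0$, we obtain
$$\langle\xi_u,w-p_u\rangle\ge\|w-p\|\langle\xi_u,\xi\rangle+\langle\xi_u-\xi,p-p_u\rangle\ge19\varepsilon-18\varepsilon\ge\eta.$$
So (3.3) applies to every such $u\in U$. The corresponding sets $V_u$ cover $\mathbb S\cap\mathbb B_r(u_0)$, because $h\le r$. By (2.3), the number of blocks containing an index $t$ with $w\notin S_t$ is at least
$$\tfrac N2(r/2)^{m-1}=(2r/h)^{m-1}\ge(\varepsilon/\eta)^\gamma.\qquad∎$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $T$ be any nonempty set, and let $f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $t\in T$, be lsc functions that are all convex or all quasiconvex. Let $\kappa$ be given by (1.2). Then there is a sequence $(t_i)$ in $T$ such that, for all $k\ge1$, $\rho\ge\kappa$ and $R\ge1$,*
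$$\min\{1,\mathbf d_R(\varphi_{k,\rho},f)\}\le\mathcal E_R(k,\rho):=CR^3k^{-1/\kappa}+\frac\kappa\rho\ln\frac{CR^3\rho}\kappa.\tag{3.4}$$
*In particular, $\varphi_{k,\rho_k}\to f$ epigraphically and pointwise for every $\rho_k\to\infty$.*

*Proof.* We divide the proof into three claims, in which $A_1,A_2,A\ge1$ are absolute constants.

*Claim 1: For $R>0$ and $0<\eta\le1$, there is a list of at most $(A_1/\eta)^\kappa$ indices such that, for every $\varepsilon\in[\eta,1]$, each $w\in Z_R\setminus(\operatorname{epi}f+Z_{76R\varepsilon})$ is excluded by at least $(\varepsilon/\eta)^\kappa$ entries.*

Replacing $f_t$ by $R^{-1}f_t(R\,\cdot)$, we may assume that $R=1$. For convex data, apply Lemma 3.1 with $m=n+1$ and $S_t=\frac12\operatorname{epi}f_t$. Then $\gamma=\kappa$, $w/2\in\mathbb B_1$ and $d(w/2,K)\ge38\varepsilon$, as required.

For quasiconvex data, apply Lemma 3.1 with $m=n$ and $S_t=\{f_t\le\alpha\}$, once for each of the at most $5/\eta$ levels $\alpha\in\eta\mathbb Z\cap[-1,3]$. Concatenate the resulting lists. If $w=(x,\beta)$, at least $\varepsilon/\eta$ levels lie in $[\beta,\beta+2\varepsilon]$. For each of them, $d(x,\{f\le\alpha\})>76\varepsilon$. So at least $(\varepsilon/\eta)^{(n-1)/2}$ entries of the list of that level satisfy $f_t(x)>\alpha\ge\beta$. The total is at least $(\varepsilon/\eta)^{(n+1)/2}$.

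In both cases the length is at most $20(n+1)(16/\eta)^\kappa$. This has the required form because $\kappa\ge n/2$.

*Claim 2: For each $R>0$, there is a sequence whose first $k$ terms have depth $(\varepsilon/A_2)^\kappa$ at $(R,76R\varepsilon)$ whenever $A_2k^{-1/\kappa}\le\varepsilon\le1$.*

Put $M:=\lceil A_1^\kappa\rceil$ and $A_2:=64A_1$, so that $A_2^\kappa\ge4M$. For $l=0,1,\dots$, take the list of Claim 1 with $\eta_l:=2^{-l/\kappa}$, and pad it to exactly $M2^l$ entries. Concatenate these lists.

The hypothesis forces $k\ge4M$. Let $l$ label the last list completely contained in the first $k$ terms. Then $k<4M2^l$, so
$$\eta_l^\kappa<4M/k\le\varepsilon^\kappa.$$
By Claim 1, every relevant point is excluded by at least $\varepsilon^\kappa2^l\ge(\varepsilon/A_2)^\kappa k$ entries of this list.

*Claim 3: There is one sequence whose first $k$ terms have depth $(\theta/(AR^3))^\kappa$ at $(2R,\theta)$ whenever $R\ge1$ and $AR^3k^{-1/\kappa}\le\theta\le1$.*

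For each $j\ge1$, place the sequence of Claim 2 for the radius $2^j$ in the positions $2^{j-1}(2i-1)$, $i\ge1$. Put $A:=304\cdot64A_2$. Given $R$, choose $s=2^j\in[2R,4R)$, so that $AR^3\ge304A_2s^3$. Since $2\kappa\ge1$, we have $2s\le(4s^2)^\kappa$.

The hypothesis gives $k\ge(AR^3)^\kappa\ge s$. Hence the first $k$ positions contain the first $k'\ge k/(2s)$ terms of the $j$th sequence. With $\varepsilon:=\theta/(76s)$, we have
$$A_2(k')^{-1/\kappa}\le4A_2s^2k^{-1/\kappa}\le\varepsilon\le1.$$
By Claim 2, the first $k$ terms have, at $(s,\theta)$, the depth
$$\frac1{2s}\Big(\frac\varepsilon{A_2}\Big)^\kappa\ge\Big(\frac\theta{304A_2s^3}\Big)^\kappa\ge\Big(\frac\theta{AR^3}\Big)^\kappa.$$
This proves the claim.

To conclude, put $C:=eA$. We may assume that $\mathcal E_R(k,\rho)\le1$. Choose
$$\theta:=\frac\kappa\rho+AR^3k^{-1/\kappa},\qquad\sigma:=\frac\kappa\rho\ln\frac{AR^3}\theta\le\frac\kappa\rho\ln\frac{AR^3\rho}\kappa.\tag{3.5}$$
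Since $\rho\ge\kappa$, we have $\theta\le\mathcal E_R(k,\rho)\le1$. Hence $\sigma\ge0$ and $\theta+\sigma\le\mathcal E_R(k,\rho)$. Claim 3 and Proposition 3.1 give (3.4), and therefore epi-convergence. Pointwise convergence follows because $\varphi_{k,\rho}\le f$. ∎

**Remark 3.2.** Suppose that $T$ is a separable metric space without isolated points and that the family is jointly lsc. Then the $t_i$ can be taken distinct and dense, as in [7]. Indeed, by compactness, the empty intersections that define the blocks in Lemma 3.1 remain empty under small changes of the indices, so repetitions can be removed. Interleaving with a dense sequence only changes $C$.

**Remark 3.3.** Suppose that all the functions $f_t+h$ are lsc and convex for some locally Lipschitz $h:\mathbb R^n\to\mathbb R$. This covers the data of [7, Theorem 3.3]. Adding $h$ commutes with (1.1), and $(x,\alpha)\mapsto(x,\alpha+h(x))$ is bi-Lipschitz on bounded sets. So the order $k^{-2/n}+\rho^{-1}\ln\rho$ persists for large $k$ and $\rho$, with a constant depending on $n$, $h$ and $R$.

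### 3.2. Optimality of the rate

Our lower bounds apply to every function of the form
$$\phi(x)=\frac1\rho\ln\Big(\sum_{i=1}^k\omega_i\exp[\rho f_{t_i}(x)]\Big),\qquad t_i\in T,\quad\omega_i>0.\tag{3.6}$$
The weights need not add up to one, so additive corrections of (1.1) are included.

**Lemma 3.2.** *Let $\nu$ be a probability on a set $Y$, let $\kappa\ge\frac12$, and let $D_1,\dots,D_k\ge0$ be measurable functions with $\nu\{D_i<s\}\le(Bs)^\kappa$ for all $s>0$. If $\lambda_i>0$ and $\sum_i\lambda_i=1$, then*
$$\sup_Y\Big(-\frac1\rho\ln\sum_i\lambda_ie^{-\rho D_i}\Big)\ge\max\Big\{\frac{k^{-1/\kappa}}B,\ \frac\kappa\rho\ln\frac\rho{3B\kappa}\Big\}.$$

*Proof.* If $s<k^{-1/\kappa}/B$, the sets $\{D_i<s\}$ do not cover $Y$. This gives the first bound. For the second, average over $i$ the estimate
$$\int e^{-\rho D_i}\,d\nu=\int_0^\infty\rho e^{-\rho s}\nu\{D_i<s\}\,ds\le\Gamma(\kappa+1)(B/\rho)^\kappa\le(3B\kappa/\rho)^\kappa.$$
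The last step uses $s^\kappa\le(2\kappa/e)^\kappa e^{s/2}$ and $2\le4^\kappa$. ∎

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For every $n$, each of the two classes in (1.2), and every $\delta\in(0,1]$, there is a jointly lsc family of real-valued functions of that class such that, for all $k\ge1$ and $\rho>0$, every function (3.6) satisfies*
$$(2+\delta)\,\mathbf d_1(\phi,f)\ge\max\Big\{c\delta k^{-1/\kappa},\ \frac\kappa\rho\ln\frac{c\delta\rho}\kappa\Big\}.\tag{3.7}$$
*If $\sum_i\omega_i\le1$, the factor $2+\delta$ can be replaced by $1+\delta$.*

*Proof.* Let $\nu$ be the uniform probability on $Y:=\mathbb B_{1/2}$. In the convex case, take $T=\mathbb R^n$ and
$$f_t(x):=\delta\max\{0,\langle t,x\rangle-\tfrac12\|t\|^2\}.$$
Then $f=\frac\delta2\|\cdot\|^2$ and $f(x)-f_t(x)=\frac\delta2\min\{\|x\|^2,\|x-t\|^2\}$. Therefore
$$\nu\{f-f_t<s\}\le2(8s/\delta)^{n/2}\le(32s/\delta)^\kappa.$$

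In the quasiconvex case, take $t=(u,a)$ with $\|u\|=1$ and $a\ge0$. Set $f_t(x):=\delta a$ if $\langle u,x\rangle>a$, and $f_t(x):=0$ otherwise. Then $f=\delta\|\cdot\|$. Let $b:=s/\delta\le\frac12$. The set $Y\cap\{f-f_t<s\}$ lies in the union of $\mathbb B_b$ and
$$\{x\in Y:\langle u,x\rangle>a,\ \|x\|<a+b\}.$$
The latter set is empty unless $a<\frac12$, and then it lies in a cylinder of height $b$ and radius $\sqrt{2b}$. The ratio of the volumes of the unit balls of $\mathbb R^{n-1}$ and $\mathbb R^n$ is at most $n/2$. Hence
$$\nu\{f-f_t<s\}\le(2b)^n+n2^{n-2}(2b)^{(n+1)/2}.$$

Thus, in both cases, $\nu\{f-f_t<s\}\le(B_0s/\delta)^\kappa$ for all $s>0$, with an absolute $B_0\ge32$. Also $f_t\ge0=f(0)$, and $f$ is $\delta$-Lipschitz on $\mathbb B_1$.

Put $c:=1/(3B_0)$, $W:=\sum_i\omega_i$ and $\varepsilon:=\mathbf d_1(\phi,f)$. The right side of (3.7) is at most $c$, so we may assume that $\varepsilon<\frac12$. Since $(0,0)\in\operatorname{epi}f$ and $\phi\ge\rho^{-1}\ln W$ everywhere, we get $\rho^{-1}\ln W\le\varepsilon$.

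Next, let $x\in Y$ with $\phi(x)\le1$. There is $x'\in\mathbb B_\varepsilon(x)$ with
$$0\le f(x')\le\max\{\phi(x),-1\}+\varepsilon.$$
This forces $\phi(x)>-1$, and then $f(x)-\phi(x)\le(1+\delta)\varepsilon$. The last inequality is trivial if $\phi(x)>1$. Consequently,
$$\sup_Y\big(f-\phi+\rho^{-1}\ln W\big)\le(2+\delta)\varepsilon,$$
with $1+\delta$ in place of $2+\delta$ if $W\le1$. Apply Lemma 3.2 with $D_i=f-f_{t_i}$, $\lambda_i=\omega_i/W$ and $B=B_0/\delta$. ∎

For either class, let $E(k,\rho)$ be the supremum, over all lsc families of the class, of
$$\inf_{t_1,\dots,t_k}\min\{1,\mathbf d_1(\varphi_{k,\rho},f)\}.$$
Define $E^*(k,\rho)$ in the same way, with the infimum taken over all functions (3.6).

**Corollary 3.1.** *If $\rho/\kappa$ exceeds an absolute constant, then $E(k,\rho)$ and $E^*(k,\rho)$ lie between two positive absolute multiples of $k^{-1/\kappa}+\frac\kappa\rho\ln\frac\rho\kappa$. For fixed $n$, as $\rho\to\infty$ with $k\ge\rho^\kappa$,*
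$$E(k,\rho)\sim\kappa\,\frac{\ln\rho}\rho,\qquad E^*(k,\rho)\sim\frac\kappa2\,\frac{\ln\rho}\rho.$$

*Proof.* The first statement follows from (3.4) and from (3.7) with $\delta=1$. If $k\ge\rho^\kappa$, then (3.5) gives $\theta=O(1/\rho)$ and $\sigma\le\kappa\rho^{-1}\ln\rho+O(1/\rho)$. The two estimates of Proposition 3.1 give the asymptotic upper bounds. For the lower bounds, use Theorem 3.3, letting $\rho\to\infty$ and then $\delta\to0$. ∎

Some structural assumption is needed for a uniform rate. In classes with the usual invariances of convex functions, that assumption must be convexity.

**Proposition 3.2.** *Let $\mathcal C$ be a class of continuous real functions on $\mathbb R^n$. Suppose that $\lambda g\circ L+\ell\in\mathcal C$ whenever $g\in\mathcal C$, $\lambda>0$, and $L:\mathbb R^n\to\mathbb R^n$, $\ell:\mathbb R^n\to\mathbb R$ are affine. If $\mathcal C$ contains a nonconvex function, then for every $k$ there is a family in $\mathcal C$ such that $\mathbf d_1(\varphi_{k,\rho},f)\ge1$ for all $t_1,\dots,t_k$ and all $\rho>0$.*

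*Proof.* Restricting to a line, we find a nonconvex $h:\mathbb R\to\mathbb R$ such that $x\mapsto h(x_1)$ belongs to $\mathcal C$. On some interval $[a,b]$, the function $h$ rises above its chord $l$. For small $\eta>0$, the function $h(s)-l(s)+\eta(s-a)(s-b)$ attains its maximum over $[a,b]$ at an interior point $s_0$. Thus, for some real $\beta$,
$$h(s)\le h(s_0)+\beta(s-s_0)-\eta(s-s_0)^2\quad\text{on }[a,b].$$
Subtracting the affine part and rescaling, we may assume that $h(0)=0$ and $h(s)\le-k^2s^2$ for $|s|\le4$.

Take $f_t(x):=h(x_1-t)$, $t\in[-2,2]$. Then $f=0$ on $\mathbb B_2$. For any $t_1,\dots,t_k$, some $x\in\mathbb B_1$ satisfies $|x_1-t_i|\ge1/k$ for all $i$. Hence $(x,-1)\in\operatorname{epi}\varphi_{k,\rho}$, and this point is outside $\operatorname{epi}f+Z_\varepsilon$ for every $\varepsilon<1$. ∎

### 3.3. Randomly sampled indices

The sequence of Theorem 3.2 is adapted to the data. For indices drawn from a prescribed law, the required sample size is governed, up to a factor $n$ and logarithms, by a single number $q$. The proof adapts the compression argument of scenario optimization [5].

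**Theorem 3.4.** *Let $T$ be a separable metric space, let $(t,x)\mapsto f_t(x)$ be lsc, and let each $f_t$ be quasiconvex. Let the $t_i$ be independent, with a common Borel law $P$ of full support. For $R\ge1$ and $0<\theta\le1$, put*
$$q:=\inf\big\{P\{t:w\notin\operatorname{epi}f_t\}:\ w\in Z_{3R}\setminus(\operatorname{epi}f+Z_\theta)\big\},$$
*with $q:=1$ if there is no such $w$. Then $q>0$, and the following hold with an absolute constant $C_1$.*

*(i) If $0<\zeta<1$ and $k\ge\frac{C_1}q\big(n\ln\frac{2R}{\theta q}+\ln\frac1\zeta\big)$, then, with probability at least $1-\zeta$,*
$$\mathbf d_R(\varphi_{k,\rho},f)\le2\theta+\rho^{-1}\ln(4/q)\quad\text{for all }\rho\ge\ln(4/q).$$

*(ii) If $k\le1/(4q)$, then, with probability at least $\frac12$, $\mathbf d_{3R}(\varphi_{k,\rho},f)\ge\theta$ for all $\rho>0$.*

*Proof.* The function $w\mapsto P\{t:w\notin\operatorname{epi}f_t\}$ is lsc by Fatou's lemma. It is positive outside $\operatorname{epi}f$, because $P$ has full support. Compactness gives $q>0$.

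(i) Cover $\mathbb B_{2R}$ by at most $(9R/\theta)^n$ compact convex subsets $Q$ of diameter at most $\theta$. Consider the at most $6R/\theta$ levels $\alpha\in\theta\mathbb Z\cap[-2R,3R]$. Call a pair $(Q,\alpha)$ *remote* if $Q\times\{\alpha\}$ misses $\operatorname{epi}f+Z_\theta$.

For such a pair and $J\subset\{1,\dots,k\}$ with $\#J\le n$, let $x_J$ be the point of least norm in $Q\cap\bigcap_{i\in J}\{f_{t_i}\le\alpha\}$, when this set is nonempty. It depends measurably on $(t_i)_{i\in J}$ [16, Theorem 14.37]. Conditionally on these indices, each other $t_i$ excludes $(x_J,\alpha)$ independently, with probability at least $q$.

Since $k\ge2n$, Chernoff's bound shows that fewer than $qk/4$ indices exclude $(x_J,\alpha)$ with probability at most $e^{-qk/16}$. The probability that this happens for some remote pair and some $J$ is at most
$$(9R/\theta)^n(6R/\theta)(ek/n)^ne^{-qk/16}.$$
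Using $qk/n\le32e^{qk/(32n)}$, we see that this is at most $\zeta$ if $C_1$ is large enough.

Outside this event, we claim that the list has depth $q/4$ at $(2R,2\theta)$. Suppose instead that some $(x,\beta)\in Z_{2R}\setminus(\operatorname{epi}f+Z_{2\theta})$ is excluded by fewer than $qk/4$ entries. Choose $Q\ni x$ and a level $\alpha\in[\beta,\beta+\theta]$. This pair is remote.

Put $I:=\{i\le k:f_{t_i}(x)\le\beta\}$, and let $x^*$ be the point of least norm in $Q\cap\bigcap_{i\in I}\{f_{t_i}\le\alpha\}$. Apply Helly's theorem to the sets $\{f_{t_i}\le\alpha\}$, $i\in I$, together with $Q\cap\{\|\cdot\|<\|x^*\|\}$. Any subfamily with empty intersection must include the last set. Hence $x^*=x_J$ for some $J\subset I$ with $\#J\le n$. But no $t_i$ with $i\in I$ excludes $(x^*,\alpha)$, a contradiction. Now apply Proposition 3.1.

(ii) Choose $w\in Z_{3R}\setminus(\operatorname{epi}f+Z_\theta)$ that is excluded with probability at most $2q$. With probability at least $1-2qk\ge\frac12$, no $t_i$ excludes it. Then $w\in\operatorname{epi}\varphi_{k,\rho}$ for all $\rho$. ∎

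### 3.4. Subgradients of the approximating function

For a proper lsc convex function $g$, the graph of $\partial g$ consists of the pairs $(\operatorname{prox}_g z,\ z-\operatorname{prox}_g z)$. We therefore measure the convergence of subdifferentials through proximal mappings. Part (i) below is a square-root estimate of classical type, which gives a rate for the graphical convergence in [7, Theorem 3.3] when the data are convex. Part (ii) shows that, in the worst case, no choice of weights removes the logarithm.

**Theorem 3.5.** *(i) In Theorem 3.2, let the data be convex and let $f\not\equiv+\infty$. Given $z$, put $p:=\operatorname{prox}_fz$ and $y:=z-p$, and let $R\ge1+\|p\|+\|y\|+|f(p)|$. If $\rho\ge n/2$ and $(1+\|y\|)\mathcal E_R(k,\rho)<1$, then*
$$\|\operatorname{prox}_{\varphi_{k,\rho}}z-\operatorname{prox}_fz\|^2\le(1+\|y\|)\,\mathcal E_R(k,\rho).$$

*(ii) There is an absolute constant $c_1>0$ with the following property. For all $k\ge1$ and $\rho\ge48^2n$, there is a family of real-valued convex functions with $f=\frac12\|\cdot\|^2$ such that every function (3.6) satisfies*
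$$\max_{\|z\|\le4}\|\operatorname{prox}_\phi z-\operatorname{prox}_fz\|^2\ge c_1\Big(k^{-2/n}+\frac n\rho\ln\frac\rho n\Big).$$

*Proof.* (i) Write $\varphi:=\varphi_{k,\rho}$, $p':=\operatorname{prox}_\varphi z$ and $\ell:=f(p)+\langle y,\cdot-p\rangle\le f$. From $z-p'\in\partial\varphi(p')$ and $\varphi(p)\le f(p)$, we get
$$\varphi(p')\le\ell(p')-\|p-p'\|^2.$$
Put $b:=\min\{1,\|p-p'\|\}$, and let $x\in[p,p']$ be at distance $b$ from $p$. By convexity, $\varphi(x)\le\ell(x)-b^2$. The point $(x,\ell(x)-b^2)$ lies in $Z_R$, so (2.1) and (3.4) give $b^2\le(1+\|y\|)\mathcal E_R(k,\rho)<1$. Hence $b=\|p-p'\|$.

(ii) Put
$$\Delta:=\max\Big\{\frac{k^{-2/n}}{32},\ \frac n{2\rho}\ln\frac\rho{48n}\Big\},\qquad r:=\sqrt{32\Delta}\le1,\qquad\Lambda:=\{a\in\mathbb R^n:a_1\in r\mathbb Z\}.$$
For $t\in\mathbb R^n$, define the convex function
$$f_t(x):=\sup_{a\in\Lambda\cup\{t\}}\big(\langle a,x\rangle-\tfrac12\|a\|^2\big)=\tfrac12\|x\|^2-\tfrac12d(x,\Lambda\cup\{t\})^2.$$
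Additive constants do not affect $\operatorname{prox}_\phi$, so we may assume that $\sum_i\omega_i=1$. Then $g:=f-\phi$ vanishes on $\Lambda$, and $0\le g\le\frac18$.

Let $Y:=\{x\in\mathbb B_1:d(x,\Lambda)\ge r/4\}$. This set and its translate by $-re_1/2$ cover $\mathbb B_{1/2}$, so its volume is at least half that of $\mathbb B_{1/2}$. Lemma 3.2 therefore applies to the uniform probability on $Y$, with $D_i=\frac12\|\cdot-t_i\|^2$, $\kappa=n/2$ and $B=32$. Since $Y$ is compact, it gives $x\in Y$ with $\sum_i\omega_ie^{-\rho D_i(x)}\le e^{-\rho\Delta}$.

Also $\frac12d(x,\Lambda)^2\ge\Delta$. Hence $e^{-\rho g(x)}\le2e^{-\rho\Delta}$. As $\rho\Delta\ge\frac12\ln48\ge2\ln2$, we obtain $g(x)\ge\Delta/2$.

Choose $a\in\Lambda$ with $\|x-a\|\le r/2$. Lebourg's mean value theorem [6, Theorem 2.3.7] gives $x'\in[a,x]$ and $y'\in\partial\phi(x')$ such that
$$g(x)-g(a)=\langle x'-y',x-a\rangle.$$
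Thus $\|x'-y'\|\ge\Delta/r$. On the other hand, $f(y')\ge\phi(x')+\langle y',y'-x'\rangle$ gives $\frac12\|x'-y'\|^2\le g(x')\le\frac18$. Since $\|x'\|\le\frac32$, the point $z:=x'+y'$ satisfies $\|z\|\le4$.

Finally, $\operatorname{prox}_\phi z=x'$ and $\operatorname{prox}_fz=z/2$. Their squared distance is at least $\Delta^2/(4r^2)=\Delta/128$. This proves the claim, because $\ln\frac\rho{48n}\ge\frac12\ln\frac\rho n$. ∎

## 4. Application to Semi-infinite Programming

We compare the problems
$$\min\psi(x)\quad\text{subject to}\quad f_t(x)\le0\ \text{ for all }t\in T,\tag{P}$$
$$\min\psi(x)\quad\text{subject to}\quad\varphi_{k,\rho}(x)\le0.\tag{P$_{k,\rho}$}$$
Denote their optimal values by $v$ and $v_{k,\rho}$, and put $v(\varepsilon):=\inf\{\psi(x):f(x)\le\varepsilon\}$. The convergence of values is proved in [7, Theorem 4.1]. The next result gives rates, with the same indices for every objective function.

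**Corollary 4.1.** *Let the data and the sequence be as in Theorem 3.2. Suppose that $v$ is finite, that $\{\psi\le v\}\subset\mathbb B_R$ with $R\ge1$, that $\rho\ge\kappa$, and that $\mathcal E:=\mathcal E_R(k,\rho)<1$.*

*(i) If $\psi$ is $L$-Lipschitz, then $v(\mathcal E)-L\mathcal E\le v_{k,\rho}\le v$.*

*(ii) Suppose that $\psi$ and the $f_t$ are convex. Suppose also that there are a feasible point $\bar x$, a number $\lambda\ge0$ and $y\in\partial f(\bar x)$ with $-\lambda y\in\partial\psi(\bar x)$ and $\lambda f(\bar x)=0$. Then*
$$0\le v-v_{k,\rho}\le\lambda(1+\|y\|)\,\mathcal E.$$

*Proof.* Since $\varphi_{k,\rho}\le f$, we have $v_{k,\rho}\le v$. For the lower bounds, it suffices to consider points $x$ with $\varphi_{k,\rho}(x)\le0$ and $\psi(x)\le v$. For such a point, $(x,0)\in\operatorname{epi}\varphi_{k,\rho}\cap Z_R$.

(i) By (3.4), some $x'\in\mathbb B_{\mathcal E}(x)$ satisfies $f(x')\le\mathcal E$. Hence $\psi(x)\ge v(\mathcal E)-L\mathcal E$.

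(ii) Put $\ell:=f(\bar x)+\langle y,\cdot-\bar x\rangle\le f$. By (2.1), $\ell(x)\le(1+\|y\|)\mathcal E$. Therefore
$$\psi(x)\ge\psi(\bar x)-\lambda\ell(x)\ge v-\lambda(1+\|y\|)\mathcal E.\qquad∎$$

## 5. Concluding Remarks

The results and their limits can be summarized as follows.

- When $\rho_k\to\infty$, convergence for all jointly lsc data holds exactly when every nonempty open set is visited with frequency $e^{-o(\rho_k)}$. For separately lsc data and distinct indices, the two hypotheses of [7] are exactly the right ones.
- For lsc convex or quasiconvex data, one sequence of indices gives the epigraphical rate $k^{-1/\kappa}+\frac\kappa\rho\ln\frac\rho\kappa$ for large $k$ and $\rho$, whatever the index set.
- For $R=1$ and large $\rho/\kappa$, this rate is worst-case optimal up to absolute factors. For fixed $n$, $k\ge\rho^\kappa$ and $\rho\to\infty$, arbitrary weights gain exactly a factor of two.
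- For convex data, the square root of this rate is the worst-case order of the error in proximal mappings.
- Theorem 3.2 is an existence statement, and we do not claim that its sequence can be computed efficiently. We have not optimized the dependence on $R$. A particular family, for instance one with a low-dimensional index set, may admit a faster rate.

## References

[1] H. Attouch, R. J.-B. Wets, Quantitative stability of variational systems: I. The epigraphical distance, Trans. Amer. Math. Soc. 328 (1991), 695-729.

[2] A. Auslender, M. A. Goberna, M. A. López, Penalty and smoothing methods for convex semi-infinite programming, Math. Oper. Res. 34 (2009), 303-319.

[3] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publ. 31, pp. 1-58, Cambridge University Press, 1997.

[4] G. C. Calafiore, S. Gaubert, C. Possieri, Log-sum-exp neural networks and posynomial models for convex and log-log-convex data, arXiv:1806.07850.

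[5] M. C. Campi, S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, J. Optim. Theory Appl. 148 (2011), 257-280.

[6] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] R. Correa, M. López, P. Pérez-Aros, Log-exponential approximation in semi-infinite programming: a variational approach, J. Nonlinear Var. Anal. 9 (2025), 539-560.

[8] J. A. De Loera, R. N. La Haye, D. Rolnick, P. Soberón, Quantitative Tverberg, Helly, & Carathéodory theorems, arXiv:1503.06116.

[9] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, New York, 1998.

[10] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

[11] S.-C. Fang, S.-Y. Wu, Solving min-max problems and linear semi-infinite programs, Comput. Math. Appl. 32 (1996), 87-93.

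[12] R. Hettich, K. O. Kortanek, Semi-infinite programming: theory, methods, and applications, SIAM Rev. 35 (1993), 380-429.

[13] T. Le, Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization, arXiv:2506.04948.

[14] W. Liu, M. Khan, G. Mancino-Ball, Y. Xu, A stochastic smoothing framework for nonconvex minEmax problems with applications to Wasserstein distributionally robust optimization, arXiv:2502.17602.

[15] M. Naszódi, F. Nazarov, D. Ryabogin, Fine approximation of convex bodies by polytopes, arXiv:1705.01867.

[16] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[17] T. Samakhoana, B. Grimmer, An elementary proof of the near optimality of LogSumExp smoothing, arXiv:2512.10825.

[18] G. Still, Discretization in semi-infinite programming: the rate of convergence, Math. Program. 91 (2001), 53-69.

[19] J. Takeuchi, A. R. Barron, Asymptotically minimax regret by Bayes mixtures, arXiv:2406.17929.
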